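# A Sharp Freezing Threshold for Local Randomization of Uniformly Random Discretized Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A real-valued matrix can be randomized by dividing its value range into $k$ classes and applying local modifications that keep the class histogram of every row and column. We determine how large $k$ can be for methods of this kind on uniformly random data. For large $n\times n$ matrices the limit is $\kappa_*n$, where $\kappa_*\approx9.44$ is the real root of $4(\kappa-1)^3=27\kappa^2$. For $k\ge(\kappa_*+\eta)n$ there is a $\delta(\eta)>0$ with the following property. Every method that preserves the histograms and the uniform distribution, and changes at most $\delta k$ entries per step, leaves an expected 98% of the entries in their original classes for $e^{\delta k}$ steps. If $k/n$ tends to a positive limit below $\kappa_*$, then for each $\varepsilon>0$ modifications of a bounded size change all but an expected fraction $\varepsilon$ of the entries in polynomial time. We give the threshold for every fixed aspect ratio, and a version of the lower bound for Metropolis chains with small histogram errors. The proofs represent modifications as triangulated surfaces and count the minimal ones in every genus.

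**Keywords:** randomization tests; real-valued matrix; Markov chain Monte Carlo; lower bound; Latin trade; corner triangulation

## 1. INTRODUCTION

A randomization test compares a dataset with random datasets that share some of its statistics. The more accurately those statistics are kept, the harder it becomes to move away from the original data.

Ojala *et al.* [1] introduced such tests for real-valued matrices with given row and column distributions. Their method *SwapDiscretized* assigns the values to classes and rotates four entries whenever this keeps all row and column histograms. Their method *GeneralMetropolis* accepts any local modification and penalizes the error in the statistics. They estimate the running time heuristically, as the time by which every entry has been swapped, and they point out that other modifications could be used.

In this paper, we ask how much accuracy can be gained by designing better modifications. We take the simplest null data, an $m\times n$ matrix of independent uniform values, discretized into $k$ equal classes for both rows and columns. The ratio $m/n$ is fixed and $n\to\infty$. The answer is an explicit threshold $k_*$, equal to $\kappa_*n$ for square matrices. At this threshold, the step size needed to move most entries in subexponential time jumps from a constant to the order of $k$. Table 1 summarizes the results.

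**Table 1.** Results for uniformly random $n\times n$ data and methods that preserve the histograms and the uniform distribution. Fractions are expected values, $\varepsilon,\eta>0$ are fixed, and step sizes may depend on $\varepsilon$.

| Classes | Entries per step | Outcome | Result |
|---|---|---|---|
| $k\sim\kappa n$, $0<\kappa\le9$ | bounded | output can agree with input in at most a fraction $\varepsilon$ | Theorem 12 |
| $k\sim\kappa n$, $0<\kappa<\kappa_*$ | bounded | all but a fraction $\varepsilon$ can be changed at some time | Theorem 12 |
| $k\ge(\kappa_*+\eta)n$ | at most $\delta k$ | 98% stay unchanged for $e^{\delta k}$ steps | Theorem 9 |
| $n\le k=o(n^2)$ | $O(k)$ | output can agree with input in at most a fraction $\varepsilon$ | Theorem 13 |

The lower bound places no restriction on the shape of the modifications or on the computation used to select them. The last row shows that the obstacle is locality, since very different matrices with the same histograms exist far beyond the threshold. Theorem 10 extends the lower bound to Metropolis chains, for $k\le mn$ and $\exp(\delta k/\ln k)$ steps, as long as the step size and the total histogram error are $o(k/\ln^2k)$.

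Section 2 reviews earlier work and Section 3 defines the threshold. Sections 4 and 5 turn modifications into surfaces and count them. The lower bounds are proved in Section 6 and the matching methods are analyzed in Section 7. Sections 8 and 9 discuss practical consequences and open questions.

## 2. RELATED WORK

With two classes, swaps connect all matrices with the same margins [2], and Fu *et al.* [3] recently proved rapid mixing for all margins. With three classes it is already NP-hard to find a matrix with given histograms [4].

Known limitations of local modifications concern specially constructed instances. Ref. [1] contains a $3\times3$ matrix on which no rotation is possible. Hara and Takemura [5] study the moves needed for small 0–1 tables, and De Loera and Onn [6] show that Markov bases of three-way tables can be arbitrarily complicated. Preti *et al.* [7] prove that no bounded rewiring connects all bipartite graphs with given degrees and a given number of four-cycles. We know of no earlier sharp threshold that covers all local modifications of typical matrices.

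The closest probabilistic result is by Luria and Peled [8]. They use Tutte's enumeration and the first two moments to locate the threshold for triangulated discs in a random 2-complex. Our Lemma 11 follows the same plan. Lubetzky and Peled [9] treat stacked triangulations. Our lower bound must also control surfaces of every genus and of linear size. Measuring freezing by the smallest rearrangement that changes a variable is an idea from random constraint satisfaction [10,11], and the bottleneck argument in Theorem 9 is standard.

The correspondence between Latin trades and triangulations is well known; see Ref. [12]. The planar objects that determine our threshold are the corner triangulations of Eppstein and Mumford [13]. Dervieux *et al.* [14] counted them by size using Tutte's composition method [15], and Lemma 5 is a three-variable version of that computation.

## 3. RANDOMIZING A DISCRETIZED MATRIX

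### 3.1. Basic Setting

Let $\Omega=[k]^{m\times n}$. Unless stated otherwise, $A$ is uniform on $\Omega$. The *fiber* $F(A)$ consists of the matrices with the same row and column histograms as $A$. We write $\operatorname{dist}$ for the Hamming distance. The *error* between two matrices is the $\ell_1$ distance between their histograms, summed over all rows and columns.

We identify $A$ with the 0–1 table $1_A$ on $[m]\times[n]\times[k]$ whose ones are the *triples* $(i,j,A_{ij})$. The *line sums* of a table are its sums over any one index. A nonnegative integer table with the line sums of $1_A$ is a matrix in $F(A)$.

For a cell $e$, define
$$h_e(A)=\min\{\operatorname{dist}(A,A'):A'\in F(A),\ A'_e\ne A_e\},$$
with $h_e(A)=\infty$ if there is no such $A'$.

### 3.2. The Threshold

Call positive parameters $(a,b,c)$ *admissible* if
$$\frac a{1+2a}+\frac b{1+2b}+\frac c{1+2c}\le1,\tag{1}$$
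and *critical* if equality holds. Equality is equivalent to $1+a+b+c=4abc$. Put
$$\Phi(a,b,c)=\left(\frac a{(1+b)(1+c)},\ \frac b{(1+a)(1+c)},\ \frac c{(1+a)(1+b)}\right).$$
The threshold $k_*$ is defined by requiring that, for some critical parameters,
$$\Phi(a,b,c)=(m/k_*,\ n/k_*,\ 1).\tag{2}$$

This determines $k_*$ uniquely. With $c=(1+a)(1+b)$, the left side of (1) increases in both $a$ and $b$, so equality defines $b$ as a continuous decreasing function of $a>0$. The ratio $\Phi_1/\Phi_2=a(1+a)/(b(1+b))$ then increases from $0$ to $\infty$. Since $c>\max(a,b)$, we have $k_*>\max(m,n)$.

For $m=n$ we get $a=b$, $(1+a)^2(2a-1)=1$ and $k_*/n=2(1+a)^3$. Eliminating $a$ shows that $\kappa_*=k_*/n$ satisfies $4(\kappa_*-1)^3=27\kappa_*^2$.

### 3.3. Example

Exchanging the rows of
$$\begin{pmatrix}2&3&1\\3&1&2\end{pmatrix}$$
keeps all histograms, although the pattern contains no swap. This six-entry modification repairs the counterexample of Ref. [1]. There are infinitely many further patterns, so a lower bound has to handle all of them at once.

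## 4. MODIFICATIONS AS SURFACES

In this section we show that a smallest modification is a triangulation of a restricted kind.

### 4.1. Triangulations

A *triangulation* is a map on a closed connected oriented surface in which every face is a triangle with one *row*, one *column* and one *class* vertex. Parallel edges are allowed, and a triangulation without them is *simple*. Direct the edges from row to column, from column to class and from class to row. A face is *black* if it lies to the left of its edges and *white* otherwise.

The *size* $t$ is the number of black faces, which equals the number of white faces. In genus $g$ there are $t+2-2g$ vertices. A swap is an octahedron, with $t=4$.

One black face is the *root*. The root is always *marked*, and other faces may be marked too. A *triangle* is any 3-cycle; it is automatically a directed cycle. A marked triangulation is *prime* if

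1. it is simple and has size at least 2, and
2. every triangle that bounds on its right a disc without marked faces is the boundary of a face.

A *planar prime* is a prime of genus zero with only the root marked. It is *irreducible* if all its triangles bound faces.

In a prime, the white face across any edge of the root has its third vertex off the root. Otherwise the two faces would share all three edges and the size would be 1.

### 4.2. Smallest Modifications

Let $\psi$ be an integer table whose line sums vanish. For each $(i,j,l)$ take $|\psi(i,j,l)|$ faces labeled $(i,j,l)$, black if the value is negative and white if it is positive. The black sides can be paired with white sides that carry the same two labels. Gluing along such a pairing gives a disjoint union of triangulations with labeled vertices. Different vertices may have the same label. Call the gluing *maximal* if it has as many vertices as possible.

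**LEMMA 1:** Every component of a maximal gluing is simple and has size at least 2.

**PROOF 1:** Two edges with the same labels can be *reglued* by exchanging their white sides. Consider their endpoints of one type. If these coincide, the cycle of corners around the vertex is cut in two places and closes into two cycles. If they differ, two cycles merge. Regluing parallel edges would therefore add two vertices, contrary to maximality. Size 1 is impossible because no label is both black and white. □

**LEMMA 2:** Let $A\in\Omega$.

(a) If $h_e(A)=t<\infty$, there is a labeled prime of size $t$, with only the root marked, whose black faces are distinct triples of $A$ and whose root is the triple at $e$.

(b) Suppose that $A'$ is closest to $A$ within $F(A')$, that $\operatorname{dist}(A,A')=d$, and that their error is at most $\beta$. Then there are at most $4\beta$ labeled primes, with at most $8\beta$ marks in total and total size in $[d-\beta,d+\beta]$, whose unmarked black faces are distinct triples of $A$.

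**PROOF 2:** We use two ways of undoing part of a modification. Given a component, subtract its white faces from $1_{A'}$ and add its black faces. Given a disc on the right of a triangle $\tau$, do the same for the faces of the disc and also add the label of $\tau$. Both operations preserve line sums.

Suppose the white faces involved are distinct triples of $A'$ not in $A$, and the black ones are triples of $A$ not in $A'$. Then the result is a matrix in $F(A')$. It is strictly closer to $A$ whenever a black face is involved, that is, unless the disc is a single white face.

(a) Let $A'$ attain $h_e(A)$ and take a maximal gluing of $1_{A'}-1_A$, rooted at the triple of $A$ at $e$. It is connected, since undoing another component would contradict minimality.

Suppose that $\tau$ bounds on its right a disc that avoids the root and is not a face. By minimality, undoing this disc must restore the root triple, so $\tau$ has the same label as the root. Only one edge carries the label $e$. Hence $\tau$ and the root share their row vertex $v_1$ and their column vertex $v_2$.

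If their class vertices $v_3,v_3'$ differ, reglue $v_1v_3$ and $v_1v_3'$. This splits $v_1$ and merges $v_3$ with $v_3'$, so the gluing is still maximal. It now has two parallel edges at $v_2$, contradicting Lemma 1. Thus $v_3=v_3'$, and by simplicity $\tau$ bounds the root.

(b) Let $d_1(i,l)$ and $d_2(j,l)$ be the row and column histograms of $A'$ minus those of $A$. Put $d_3(l)=\sum_id_1(i,l)=\sum_jd_2(j,l)$. The table
$$\varphi(i,j,l)=d_1(i,l)1_{j=1}+d_2(j,l)1_{i=1}-d_3(l)1_{i=j=1}$$
has the same line sums as $1_{A'}-1_A$, and $\|\varphi\|_1\le2\beta$.

Take a maximal gluing of $1_{A'}-1_A-\varphi$. Its total size is within $\beta$ of $d$. Mark the at most $4\beta$ faces whose labels lie in the support of $\varphi$. The undoing operations apply to unmarked faces. By minimality, every component has a mark, and every unmarked disc on the right of a triangle is a face. Finally, choose a root in each component. □

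## 5. COUNTING PRIME TRIANGULATIONS

The *weight* of a triangulation at $(x,y,z)$ is the product, over the vertices not on the root, of $x$ for each row, $y$ for each column and $z$ for each class. Let $G$, $K$ and $Q$ be the total weights of the rooted planar triangulations, the planar primes and the irreducible triangulations, respectively.

### 5.1. All Triangulations

We use two published results.

*Arquès' formula* [16, Proposition 1]. Rooted planar triangulations in our sense are nonempty rooted planar hypermaps, the three vertex types being the vertices, hyperedges and faces. Their generating function is
$$H:=xyz\,G=pqr(1-p-q-r),$$
where the power series $p,q,r$ without constant terms are defined by
$$x=p(1-q-r),\qquad y=q(1-p-r),\qquad z=r(1-p-q).\tag{3}$$

*The Marcus–Schaeffer bijection* [17, Theorem 1 and Corollary 1]. Rooted bipartite quadrangulations of genus $g$ with $t$ faces correspond bijectively to rooted well-labeled one-face maps of genus $g$ with $t$ edges. The vertices of the one-face map are those of the quadrangulation other than the root vertex, labeled by their distances from it. A face with labels $\ell,\ell+1,\ell+2,\ell+1$ contributes an edge with labels $\ell+1,\ell+2$.

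Given admissible parameters, put $N=1+a+b+c$ and $(p,q,r,u)=(a,b,c,1)/N$, and define $(x,y,z)$ by (3).

**LEMMA 3:** At this point, $G=N^2/((1+a)(1+b)(1+c))$ and $G\cdot(x,y,z)=\Phi$. The rooted triangulations of size $t$ and genus $g$ have total weight at most
$$\frac{(2t^2)^{2g}}{yz\,(2g)!}.$$

**PROOF 3:** The series in (3) count rooted plane trees with three vertex types in which neighbors have different types. Their values $(p_0,q_0,r_0)$ form the least nonnegative solution of (3). The differences $(d_1,d_2,d_3)=(p-p_0,q-q_0,r-r_0)$ are thus nonnegative. They satisfy $(u+p)d_1=p_0(d_2+d_3)$ and the two symmetric equations.

If one difference is positive, then all are, and $(u+2p)d_1<p(d_1+d_2+d_3)$. Dividing by $u+2p$ and adding the symmetric inequalities contradicts (1). So the series converge to $(p,q,r)$, and Arquès' formula gives the first two claims.

For the bound we use directed distances, as in Ref. [18]. Label each vertex by its directed distance from the row vertex of the root. The label modulo 3 is the type. Along an edge the label changes by $+1$ or $-2$, so every face has labels $\ell,\ell+1,\ell+2$.

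Delete the edges with change $-2$. This leaves a bipartite quadrangulation, rooted at the row–column edge of the root, in which the labels are the graph distances. It determines the triangulation, and all its faces have labels $\ell,\ell+1,\ell+2,\ell+1$. Labels therefore differ by exactly one along the edges of the associated one-face map, and they can be recovered from the types.

Choose a spanning tree of the one-face map. It omits $2g$ edges. Walking around the tree from the root corner lists all $2t$ half-edges. The map is determined by the typed plane tree and the $2g$ pairs of positions occupied by omitted edges. There are at most $(2t^2)^{2g}/(2g)!$ choices for these pairs. The trees have total weight at most $p+q+r<1$, and the weight of a tree is $yz$ times that of the triangulation. □

### 5.2. Inflation

To *inflate* a prime, choose a rooted planar triangulation for each unmarked white face, remove its root, and paste the remaining disc in place of that face. A piece of size 1 leaves the face unchanged. Inflation keeps the genus and the marks, and it multiplies the weights.

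**LEMMA 4:** An inflation determines the prime and the pieces.

**PROOF 4:** Let $M$ be an inflation of a prime $T$, and let $\Delta_w$ be the closed disc in $M$ that replaces the white face $w$. Every edge of $M$ lies in some $\Delta_w$. Since $T$ is simple, we have the following.

$(*)$ An edge of $M$ between two vertices of $T$ has the same endpoints as a unique edge of $T$, and it lies in the disc $\Delta_w$ on the right of that edge.

Suppose that $M$ is also an inflation of a prime $T'$, and let $\Delta'$ replace an unmarked white face of $T'$. We show that $\Delta'$ contains no black face of $T$.

First suppose that a vertex of $\partial\Delta'$ is interior to some $\Delta_w$. Its two edges on $\partial\Delta'$ lie in $\Delta_w$. So does the third edge, by $(*)$ if both its endpoints are in $T$. Thus $\partial\Delta'$ bounds a disc within $\Delta_w$. The other side contains the root, so $\Delta'\subseteq\Delta_w$.

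Otherwise all three vertices belong to $T$. By $(*)$, each edge of $\partial\Delta'$ can be slid onto an edge of $T$ across a possibly empty digon. These digons contain no black face of $T$ and no mark. We obtain a triangle of $T$ that bounds on its right an unmarked disc, with the same black faces of $T$ as $\Delta'$. By primality the triangle bounds a face of $T$.

If this face is white, we are done. If it is black, its complement is unmarked, so it is the root. Then $\partial\Delta'$ has the vertices of the root, and simplicity forces $T'$ to have size 1, a contradiction.

Hence every black face of $T$ is a face of $T'$. By symmetry $T=T'$, and the pieces agree too. □

### 5.3. Planar Primes

For admissible parameters define
$$D=(1+\Phi_1)(1+\Phi_2)(1+\Phi_3),\qquad
\rho=\frac GD=\frac{N^2(1+a)(1+b)(1+c)}{(N+bc)(N+ca)(N+ab)}.$$

**LEMMA 5:** For admissible parameters, $K(\Phi)=Q(\rho\Phi)=1-1/\rho$. At the point (2), $K<1/50$.

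**PROOF 5:** Draw a planar triangulation $M$ with the root as its outer face. Its maximal digons have disjoint insides, and collapsing each to an edge gives a simple triangulation $M_0$.

If $M_0$ has size 1, then $M$ is specified by three possibly empty digons. Identifying the two sides of a nonempty digon gives a rooted planar triangulation. These $M$ therefore have total weight $(1+xG)(1+yG)(1+zG)=D$.

Otherwise, note that the insides of two triangles of $M_0$ are nested or disjoint. Among the nonfacial triangles whose inside lies on their right, empty the maximal ones. This gives a planar prime. Absorbing each remaining digon into the adjacent white face shows that $M$ is an inflation of this prime. Conversely, by $(*)$, collapsing the digons of an inflation keeps all vertices of the prime, so its $M_0$ has size at least 2.

A planar prime has $t$ white faces and $t-1$ vertices off the root. Lemma 4 now gives
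$$G=D+G\,K(xG,yG,zG),$$
and hence $K(\Phi)=1-1/\rho$.

Next, every nonfacial triangle of a planar prime has its inside on the left. Emptying the maximal ones leaves an irreducible triangulation, each of whose nonroot black faces held a *filling*. A filling is a simple triangulated disc on the left of its boundary triangle, in which every triangle either bounds a white face or has its inside on the left. Conversely, any choice of fillings gives a prime, since each triangle lies within one piece. If $R$ counts fillings by their inner vertices, then $K=Q(Rx,Ry,Rz)$.

Close a filling other than a single face by an outer white face. It decomposes in the same way, now with all black faces filled. Rooting it across the row–column edge of the outer face gives
$$R=1+R\,Q(Rx,Ry,Rz)=1+RK.$$
Thus $R(\Phi)=\rho$ and $Q(\rho\Phi)=K(\Phi)$.

For critical parameters $N=4abc$, and the formula simplifies to
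$$\rho=\frac{16(1+a)(1+b)(1+c)}{(1+4a)(1+4b)(1+4c)},\qquad K(\Phi)=\frac3{16(1+a)(1+b)(1+c)}.$$
At the point (2) we also have $c=(1+a)(1+b)$. This gives $ab=2c/(4c+1)>2/5$ and $c\ge(1+\sqrt{ab})^2>2.66$. Therefore $K=3/(16c(1+c))<1/50$. □

Although $K$ is small at the threshold, it is infinite immediately beyond it.

**LEMMA 6:** Let $(a,b,c)$ be critical. Then $K$ diverges at every point that exceeds $\Phi$ in all three coordinates. The same holds for $Q$ and $\rho\Phi$.

**PROOF 6:** Use $(p,q,r)$ as coordinates and write $\xi=(x,y,z)$. Differentiating (3) and $H=pqru$ gives
$$dx=(u+2p)\,dp-p\,(dp+dq+dr),\qquad dH=qr\,dx+rp\,dy+pq\,dz,\tag{4}$$
with symmetric formulas for $dy$ and $dz$. So the Jacobian matrix $\xi'$ is singular exactly at critical parameters.

Let $\Psi=\Phi$ in the case of $K$, and $\Psi=\rho\Phi$ in the case of $Q$. It is a rational function of $\xi$ and $H$. By (4), $\Psi'=S\xi'$ for a continuous matrix function $S$.

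Suppose that the series converges at a larger point. It is then analytic near the critical value of $\Psi$. By Lemma 5, $\rho$ is an analytic function of $\Psi$. Hence so are $\Phi$, $\xi=\Phi/(\rho D)$ and $H=\Phi_1yz$. These identities extend by analyticity from the admissible parameters to a full neighborhood of the critical point.

Write $\xi=\Gamma(\Psi)$. Then $\xi'=\Gamma'S\xi'$, so $\Gamma'S$ is the identity off the critical surface, and on it by continuity. Thus $\Gamma$ is locally invertible and $H$ is an analytic function of $\xi$. Its gradient $(qr,rp,pq)$ is then also an analytic function of $\xi$. The Jacobian of this gradient with respect to $(p,q,r)$ must therefore be singular at the critical point. But its determinant is $2pqr\ne0$. □

### 5.4. Primes of Arbitrary Genus

Let $W(t,g,\mu)$ be the total weight at $(m/k,n/k,1)$ of the primes with size $t$, genus $g$ and $\mu$ marks. From here to the end of Section 6 we assume that $k\ge(1+\eta)k_*$ for a fixed $\eta>0$. Constants depend only on $\eta$ and $m/n$.

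**LEMMA 7:** There are constants $C>\gamma>0$ such that
$$W(t,g,\mu)\le(Ct)^\mu e^{-2\gamma t}\frac{(Ct^2)^{2g}}{(2g)!}.\tag{5}$$
Consequently, with $\delta_0=\gamma/C$,
$$\sum_gk^{-2g}W(t,g,\mu)\le(Ct)^\mu e^{-\gamma t}\qquad\text{for }t\le\delta_0k.\tag{6}$$

**PROOF 7:** Decrease $b$ slightly in (2). The parameters remain admissible, and $\Phi$ now exceeds $(m/k,n/k,1)$ in all coordinates, uniformly in $k$. Let $G_J\ge1$ be the part of $G(x,y,z)$ that comes from sizes at most $J$. By Lemma 3 we can fix $J$ and $\theta<1$ with
$$(m/k,n/k,1)\le\theta G_J\cdot(x,y,z).$$

A prime has $t-1-2g$ vertices off the root and at least $t-\mu$ unmarked white faces. Its contribution to $W$ is thus at most $\theta^{t-1-2g}G_J^\mu$ times the total weight at $(x,y,z)$ of its inflations by pieces of size at most $J$.

By Lemma 4, all these inflations are distinct. They have genus $g$ and size at most $Jt$, and each rooted triangulation of such a size has at most $(2Jt)^{\mu-1}$ markings. Summing Lemma 3 over the sizes gives
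$$W(t,g,\mu)\le\theta^{t-1-2g}(2JG_Jt)^\mu\frac{(2J^2t^2)^{2g}}{yz\,(2g)!}.$$
This proves (5). Summing over $g$ contributes a factor $\cosh(Ct^2/k)\le e^{\gamma t}$, which proves (6). □

## 6. LOWER BOUNDS

We first show that the smallest modification at a cell is very unlikely to have an intermediate size.

**LEMMA 8:** For uniform $A$ and any cell $e$, the following hold.

(a) $\Pr(h_e=t)\le Cte^{-\gamma t}$ for $t\le\delta_0k$.

(b) $\Pr(h_e\le\delta_0k)\le(k_*/k)^2/50+O(k^{-2})$.

(c) If $\beta\ge1$ and $d+\beta\le\delta_0k$, a matrix $A'$ as in Lemma 2(b) exists with probability at most $k^{O(\beta)}e^{-\gamma d}$.

**PROOF 8:** The number of labelings of a prime with its root at $e$ is $k^{t-2g}$ times its weight. Any $t$ distinct triples belong to $A$ with probability at most $k^{-t}$. By Lemma 2(a),
$$\Pr(h_e=t)\le\sum_gk^{-2g}W(t,g,1),$$
and (a) follows from (6).

For (b), the planar terms sum to at most $K(m/k,n/k,1)$. Every prime has a row and a column vertex off the root, so Lemma 5 bounds this by $(k_*/k)^2/50$. By (5) and $\cosh s-1\le s^2e^s$, the other terms sum to at most
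$$\sum_tCt\,(Ct^2/k)^2e^{-\gamma t}=O(k^{-2}).$$

For (c), recall that $m,n<k$. A component has at most $k^{t+2-2g}$ times its weight labelings, and it prescribes at least $t-\mu$ triples of $A$. All prescribed triples are distinct, so the probability bounds multiply. By (6), components with sizes $t_i$ and $\mu_i$ marks contribute at most
$$\prod_ik^{\mu_i+2}(Ct_i)^{\mu_i}e^{-\gamma t_i}\le k^{O(\beta)}e^{-\gamma d}.$$
There are $k^{O(\beta)}$ choices for the number of components and the values $t_i,\mu_i$. □

### 6.1. Exact Histograms

**THEOREM 9:** Fix $m/n$ and $\eta>0$. There is a $\delta>0$ such that the following holds for $k\ge(1+\eta)k_*$. Let $A_0,\dots,A_I$, with $I\le e^{\delta k}$, be random matrices such that

1. each $A_i$ is uniformly distributed on $\Omega$,
2. each $A_i$ belongs to $F(A_0)$, and
3. $\operatorname{dist}(A_i,A_{i+1})\le\delta k$.

Then, for each cell $e$, the probability that its class ever changes is at most $(k_*/k)^2/50+o(1)$ as $n\to\infty$.

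**PROOF 9:** Let $\mathcal B_e$ be the set of matrices with $\delta_0k/2\le h_e\le\delta_0k$. By Lemma 8(a), its measure is at most $Ck^2e^{-\gamma\delta_0k/2}$.

Consider any sequence within one fiber that has steps of size at most $\delta_0k/2$, starts with $h_e>\delta_0k$, and eventually changes $e$. Until the first change, $h_e$ is the Hamming distance to a fixed set, so it drops by at most $\delta_0k/2$ per step. Just before that change it is at most $\delta_0k/2$. The sequence therefore visits $\mathcal B_e$.

Take $\delta<\min(1,\gamma)\delta_0/2$. The probability in question is at most
$$\Pr(h_e(A_0)\le\delta_0k)+(I+1)Ck^2e^{-\gamma\delta_0k/2},$$
and Lemma 8(b) completes the proof. □

Condition 1 holds whenever the steps preserve the uniform distribution on each fiber. This is the property on which the exchangeable samples of Besag and Clifford [19] rely. In particular, the theorem covers *SwapDiscretized* with $k$ row and column classes, extended by any symmetric collection of histogram-preserving modifications of at most $\delta k$ entries.

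### 6.2. Approximate Histograms

A method might try to pass the bottleneck by violating the histograms temporarily. For each fiber $F$, let $P_F$ be a Markov kernel on $\Omega$ with a stationary distribution that attains its maximum at every matrix of $F$. On $k$-valued data, *GeneralMetropolis* has this form for either difference measure of Ref. [1], any symmetric proposal and any scaling constant.

**THEOREM 10:** Fix $m/n$ and $\eta>0$. There is a $\delta>0$ with the following property. Let $(1+\eta)k_*\le k\le mn$, and let $\beta=o(k/\ln^2k)$ be a positive integer. Suppose that the kernels $P_F$ change at most $\beta$ entries per step. Run $P_{F(A)}$ from a uniform $A_0=A$, and let $\tau$ be the first time at which the error from $A$ exceeds $\beta$. Then
$$\mathrm E\max\{\operatorname{dist}(A_i,A):i<\tau,\ i\le e^{\delta k/\ln k}\}\le(1/50+o(1))\,mn.$$

**PROOF 10:** Scale the stationary measure $\pi_F$ to have maximum 1. For every matrix $B$,
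$$\sum_{A\in F}P_F^i(A,B)\le\sum_{A\in\Omega}\pi_F(A)P_F^i(A,B)=\pi_F(B)\le1.$$
At most $(2(m+n)k+1)^\beta\le k^{3\beta}$ fibers are within error $\beta$ of $B$. Hence
$$\Pr(A_i=B,\ i<\tau)\le k^{3\beta}/|\Omega|.\tag{7}$$

Put $\varepsilon=\gamma\delta_0/10$ and $\ell=\lfloor\varepsilon k/\ln k\rfloor$. Consider two sets of matrices. The first consists of those for which the event in Lemma 8(c) occurs with some $d\in(\ell,\ell+\beta]$. Its measure is at most $k^{O(\beta)}e^{-\gamma\ell}$. The second consists of those within distance $\ell$ of $\bigcup_e\mathcal B_e$. For large $k$ its measure is at most
$$(mnk)^\ell\,mn\,Ck^2e^{-\gamma\delta_0k/2}\le e^{-\varepsilon k}.$$
Take $\delta<\gamma\varepsilon$. Since $\beta\ln k=o(\ell)$, inequality (7) shows that with probability $1-o(1)$ the chain avoids both sets at all times considered.

On this event, $\operatorname{dist}(A_i,F(A))$ starts at zero, changes by at most $\beta$ per step and avoids $(\ell,\ell+\beta]$. It therefore stays at most $\ell$. Choose $B_i\in F(A)$ closest to $A_i$. The sequence $B_i$ starts at $A$, avoids every $\mathcal B_e$, and has steps of size at most $2\ell+\beta\le\delta_0k/2$. As in Proof 9, it never changes a cell with $h_e(A)>\delta_0k$. Thus
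$$\operatorname{dist}(A_i,A)\le\ell+|\{e:h_e(A)\le\delta_0k\}|.$$
The claim follows from Lemma 8(b) and $\ell=o(mn)$. □

## 7. ANALYSIS OF MATCHING METHODS

In this section we show that neither the threshold nor the order of the step size in Theorem 9 can be improved.

### 7.1. Below the Threshold

One step of the method *BlockResample* picks $L$ rows and $L$ columns uniformly at random. It replaces their intersection by a uniform element of the fiber of that submatrix.

Assume that $k/n$ tends to a positive finite limit. Fix a cell $e$ and a finite family $\mathcal F$ of planar primes, and let $\lambda$ be the limit of their total weight at $(m/k,n/k,1)$. A *copy* in $A$ is a member of $\mathcal F$, labeled injectively, whose black faces are triples of $A$ and whose root is at $e$. *Applying* the copy replaces its black triples by its white ones. This gives $e$ a *new class*, which is the label of a vertex off the root.

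**LEMMA 11:** The number $Z$ of copies satisfies $\mathrm EZ\to\lambda$ and $\operatorname{Var}Z\le\lambda+o(1)$. The expected number of pairs of distinct copies with the same new class tends to zero.

**PROOF 11:** Condition on $A_e$. By simplicity and injectivity, the black faces occupy distinct cells. Counting labelings gives $\mathrm EZ\to\lambda$.

Pairs of copies that share $v$ vertex labels and $j$ black triples have expected number $O(k^{j+2-v})$. The shared triples span $3j$ edges of a simple planar graph, so $j\le v-2$. The pairs with $j=1$ and $v=3$ contribute at most $\lambda^2+o(1)$ to $\mathrm EZ(Z-1)$, and they have different new classes.

Suppose that $j=v-2\ge2$. The shared edges then form a maximal planar graph. In either copy, each face of this graph other than the $j$ shared faces lies on the right of a triangle and avoids the root. By primality it is a white face of the copy; it cannot be the complement of a black face because $j\ge2$. The two copies thus have the same black faces and the same graph. A maximal planar graph determines its faces, so the copies coincide.

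All remaining pairs contribute $O(1/k)$. □

**THEOREM 12:** Fix $m/n$ and $\varepsilon>0$, and start *BlockResample* from a uniform $A$. In each case below there is a constant $L$ such that the claim holds with $I=(mn)^{L+1}$ steps, for every cell $e$ and all large $n$.

(a) If $k/k_*$ tends to a limit in $(0,1)$, the class at $e$ changes at some time with probability at least $1-\varepsilon$.

(b) If $m=n$ and $k/n$ tends to a limit in $(0,9]$, the final class at $e$ differs from $A_e$ with probability at least $1-\varepsilon$.

**PROOF 12:** The transition matrix $P$ is an average of orthogonal projections in $L^2(\Omega)$, so it is symmetric with spectrum in $[0,1]$. Given $\mathcal F$, let $L$ be the largest number of vertices of a member. The result of applying any given copy then has transition probability at least $\sigma=(mn)^{-L}(L!)^{-L}$. Note that $\sigma I\to\infty$ and that $s^{2I}(1-s)\le1/I$ on $[0,1]$.

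(a) In (2), increase $b$ slightly and decrease $c$ so that the parameters stay critical. The limit of $(m/k,n/k,1)$ then exceeds $\Phi$ in all coordinates. By Lemma 6 we can choose $\mathcal F$ with $\lambda>2/\varepsilon$.

Let $P_e$ be $P$ with the transitions that change $e$ set to zero. It consists of diagonal blocks of $P$, so its spectrum also lies in $[0,1]$. The function $f=P_e^I\mathbf 1$ is the probability that $e$ never changes. By symmetry of $P_e$,
$$\frac1I\ge\langle f,f-P_ef\rangle\ge\mathrm E[(1-P_e\mathbf 1)f^2]\ge\sigma\,\mathrm E[f^21_{Z>0}].$$
Chebyshev's inequality now gives
$$\mathrm Ef\le\Pr(Z=0)+(\sigma I)^{-1/2}\le1/\lambda+o(1).$$

(b) The parameters $(15/22,15/22,11/4)$ are critical, and for them
$$\rho\Phi=\left(\tfrac{185}{1681},\tfrac{185}{1681},\tfrac{6655}{6724}\right)<\left(\tfrac19,\tfrac19,1\right).$$
By Lemma 6 we can choose a family $\mathcal F$ of irreducible triangulations with $\lambda$ as large as we wish.

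Let $f(A)\in\mathbb R^k$ be the distribution of the final class at $e$. The spectral bound gives
$$\mathrm E\sum_{A'}P(A,A')\|f(A)-f(A')\|_2^2\le2/I.$$
So the maximum of $\|f(A)-f(A')\|_2$ over the results $A'$ of applying a copy has second moment at most $2/(\sigma I)$. By the Cauchy–Schwarz inequality and Lemma 11,
$$\mathrm E[Z\,f(A)_{A_e}]\le\mathrm E\sum_{\text{copies in }A}f(A')_{A_e}+o(1).\tag{8}$$

Reverse the orientation of each member of $\mathcal F$, which exchanges black and white, and move the root across its row–column edge. This gives a family $\mathcal F'$ of irreducible triangulations. Applying a copy is a bijection from matrices with a chosen $\mathcal F$-copy to matrices with a chosen $\mathcal F'$-copy, and the new class of the latter copy is $A_e$.

The expectation on the right of (8) is therefore the expected sum of $f(A')_l$ over the new classes $l$ of the $\mathcal F'$-copies in a uniform $A'$. The coordinates of $f(A')$ sum to 1, and by Lemma 11 repeated classes contribute $o(1)$. Hence
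$$\lambda\,\mathrm Ef(A)_{A_e}\le1+\mathrm E|Z-\lambda|+o(1)\le1+\sqrt\lambda+o(1).$$
Taking $\lambda$ large proves the claim. □

### 7.2. Above the Threshold

Fix $s>1$ and put $r=\lceil sk/n\rceil$. The method *RowResample* divides the rows into groups of between $r$ and $2r$ rows. It replaces each group in turn by a uniform element of the fiber of that group.

**THEOREM 13:** Let $A$ be uniform and $\max(m,n)\le k=o(mn)$. For large $n$, each step of *RowResample* changes at most $2(s+1)k$ entries, and each cell ends in its original class with probability at most $6/\ln s$.

**PROOF 13:** For large $n$ we have $r\le m$, and a step changes at most $2rn\le2(s+1)k$ entries.

Let $B$ be a group with $r'$ rows and $V=r'n$ cells, and put $s'=V/k\ge s$. Its row histograms take at most $\binom{r'k+V}V\le(2ek/n)^V$ values, and its column histograms take at most $(2ek/r')^V$ values. The resampled group $B'$ therefore has conditional entropy
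$$\operatorname{Ent}(B'\mid B)=\operatorname{Ent}(B\mid\text{histograms})\ge V(\ln s'-2\ln(2e)).$$

For a given cell, let $\Lambda$ count the classes other than its own that occur in both its row and its column of $B$. Then $\mathrm E\Lambda\le s'$. Let $\nu$ be the probability that the cell keeps its class, which is the same for all cells. If the class changes, it has at most $\Lambda$ possible values. Since $\ln\Lambda\le\ln s'+\Lambda/s'$,
$$\operatorname{Ent}(B'\mid B)\le V(\ln2+(1-\nu)\ln s'+1).$$
Comparing the two bounds gives $\nu\ln s'\le3\ln(2e)<6$. □

The range of $k$ cannot be extended much. For the whole matrix $\mathrm E\Lambda\le mn/k$, so when $k/(mn)\to\infty$ the histograms determine almost every entry.

## 8. PRACTICAL CONSEQUENCES

The default in Ref. [1] is about $2\sqrt n$ classes for a square matrix, which is far below the threshold. The limit matters when the number of classes is instead chosen from the measurement precision. For a $100\times100$ matrix the formula gives $k_*\approx944$, just short of three decimal digits. This figure is only indicative, since the theorems are asymptotic.

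Under the assumptions of Theorem 9, the randomized matrices are near copies of the data. Their expected mean square distance from the original values is at most $1/50+o(1)$, compared with about $1/6$ for a random permutation. A distance that has stopped growing is therefore not enough evidence of convergence. It is useful to report also the fraction of entries whose class has ever changed.

## 9. CONCLUDING REMARKS

We have found the number of classes at which all local methods that preserve the histograms and the uniform distribution freeze on uniformly random data. The constant comes from the singularity of the generating function of corner triangulations.

Several questions remain. Theorem 12 concerns individual entries and is not a mixing time bound, and its block size depends on $\varepsilon$. For $9<k/n<\kappa_*$ it shows that entries change, but not that they forget their initial classes. We also do not know whether the steps of *RowResample* can be implemented in polynomial time, or how large a histogram error is needed to escape Theorem 10.
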